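# PHANTOM-FEDGNN: FEDERATED GRAPH LEARNING WITHOUT CROSS-CLIENT BACKPROPAGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated graph learning (FGL) methods such as Swift-FedGNN give a client the aggregated embeddings of its remote neighbors. These messages complete the forward pass, but the client cannot differentiate through them. We ask whether the forward message already contains the missing gradient. For two-layer ReLU graph neural networks (GNNs) with input dimension $d$ and hidden width $h$, we show that it does once the layer is wide, and we determine how wide. The minimax squared error of decoding the missing Jacobian is $\Theta(d/h)$ for fixed fan-out. For large fan-out and Gaussian weights it is $\widetilde\Theta((d/h)^{1/3})$. Under weight noise of scale $\tau$ and unrestricted fan-out, an unbiased estimate with bounded second moment needs, and is achieved at, width $\widetilde\Theta(d^2/\tau^2)$. The resulting algorithm, Phantom-FedGNN, sends no backward messages and converges at rate $\mathcal O(T^{-1/2})$ on the noise-injected training loss, with no residual term.

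## 1 INTRODUCTION

**1) Background and Motivation:** In FGL, the neighbors of a training node may belong to other clients. Swift-FedGNN (Anonymous) aggregates their embeddings at the remote clients and again at the server, so that the training client receives one vector per node and layer. Its Algorithm 2 then asks this client to compute a stochastic gradient.

As written, that algorithm passes only forward messages between clients. However, the gradient analyzed in its Appendix H.1 backpropagates through the remote neighbors. One can close the gap by sending error signals back, but such signals can expose labels (Li et al., 2022). One can instead treat the message as a constant, but this deletes part of the gradient. This leads to our question:

*Can a client recover the cross-client gradient from the aggregated forward message alone?*

**2) Technical Challenges:**

**Too Few Numbers.** The message has $h$ entries, while the missing Jacobian has $hd$. With many neighbors, the message does not determine their features either.

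**Values Versus Derivatives.** Two neighborhoods can produce identical embeddings while activating different neurons. Matching the message therefore need not match the gradient.

**3) Our Contributions:** Our starting point is that all neurons see the same neighbors. The message lists the values of *one* function at $h$ points, and the missing Jacobian lists its gradients at those points. The client can thus fit *phantom neighbors* to the message and backpropagate through them.

- For fan-out $F$ and almost every weight matrix, any phantom gives the *exact* Jacobian at all but fewer than $2Fd$ neurons. The resulting error is order-optimal for fixed $F$.
- For Gaussian weights, phantoms have error $\widetilde{\mathcal O}((d/h)^{1/3})$ *regardless of the fan-out*. For large fan-out, no decoder improves on this by more than logarithmic factors.
- We make the estimate exactly unbiased at a second-moment cost of $\widetilde{\mathcal O}(d^2/(\tau^2h))$, and we prove a matching lower bound for all unbiased decoders.
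- Once this cost is bounded, forward-only training has the same convergence bound as cross-client backpropagation, up to a constant.

These results concern information and communication. We do not claim that phantoms can be fitted in polynomial time, and we report no experiments.

## 2 RELATED WORK

**1) Gradients Across Graph Partitions:** GNNAutoScale (Fey et al., 2021) does not differentiate through stored embeddings. LMC (Shi et al., 2023) compensates for discarded backward messages, and PipeGCN (Wan et al., 2022) transmits stale ones. Guo et al. (2026) list the cross-client chain-rule terms among the main difficulties of FGL and use moving-average estimators. FedSage+ (Zhang et al., 2021) synthesizes missing neighbors with a trained generator. To our knowledge, how much of the gradient a forward message determines has not been studied.

**2) Gradients from Function Values:** Gaussian smoothing gives unbiased gradients from function values, at a variance that grows with the dimension (Nesterov & Spokoiny, 2017). Our debiasing step has the form of the surrogate control variate of Grathwohl et al. (2018), with sample splitting as in Oates et al. (2017). What is new is that the other neurons of the same message supply the surrogate, and that the resulting variance is optimal.

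**3) Shallow Networks and Sketches:** Fitting a measure to averaged random features is the decoding principle of compressive learning (Gribonval et al., 2021). Here it amounts to learning a positive combination of ReLUs (Diakonikolas et al., 2020), with neurons and data exchanging roles. Lemma 5.3 adapts the optimistic-rate argument of Srebro et al. (2010). Lemma A.3 is inspired by the small-weight memorization of Bubeck et al. (2020), but it must use nonnegative weights and hold throughout a region around each neuron.

## 3 FORWARD-ONLY CROSS-CLIENT TRAINING: PRELIMINARIES

Consider a two-layer GNN with first-layer neurons $W=(w_1,\dots,w_h)$, $w_j\in\mathbb R^d$, and activation $\sigma(x)=\max\{x,0\}$. Each neighbor $u$ of a training node $v$ has a first-layer input $z_u$, which is its own aggregated feature vector. We normalize $\|z_u\|\le1$.

Describe the sampled remote neighbors by the measure $\mu=\sum_uP_{vu}\delta_{z_u}$, where $P_{vu}\ge0$ are the aggregation weights. Let $\mathcal P_F$ be the set of nonnegative measures on the unit ball with mass at most $1$ and at most $F$ atoms. Let $\mathcal P_\infty=\bigcup_F\mathcal P_F$. For any signed measure $\mu$, define

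$$\Psi_\mu(w)=\int\sigma(\langle w,z\rangle)\,d\mu(z),\qquad G_\mu(w)=\int z\,\mathbf 1\{\langle w,z\rangle>0\}\,d\mu(z).\tag{1}$$

The second-layer message is $r(\mu)=(\Psi_\mu(w_j))_{j\le h}$. If $\mu^{loc}\in\mathcal P_\infty$ describes the local neighbors, the prediction is

$$f=\frac1h\sum_{j=1}^ha_j\big(\Psi_{\mu^{loc}}(w_j)+r_j\big).\tag{2}$$

The client can differentiate (2) in $a$. To differentiate in $w_j$, it lacks exactly the vector $G_\mu(w_j)$.

A *decoder* $D$ maps the weights and the message to vectors $D_1,\dots,D_h$. The minimax decoding error is

$$\mathcal E_F(W)=\inf_D\sup_{\mu\in\mathcal P_F}\frac1h\sum_j\|D_j-G_\mu(w_j)\|^2.$$

Cutting the gradient at the client boundary is the decoder $D=0$. For nonzero neurons its worst-case error is at least $1/2$ at every width, as one sees from $\mu=\delta_{\pm z}$ with a generic unit vector $z$.

Stochastic optimization calls for unbiased estimates. Given centers $\bar W$, evaluate the message at $w_j=\bar w_j+\tau\xi_j$, where the $\xi_j\sim N(0,I_d)$ are independent and known to the client. A possibly randomized decoder is *unbiased* if $\mathbb ED_j=\mathbb EG_\mu(w_j)$ for all $j$ and all $\mu\in\mathcal P_\infty$. Define

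$$\mathcal V(\bar W,\tau)=\inf_{D\text{ unbiased}}\ \sup_{\mu\in\mathcal P_\infty}\frac1h\sum_j\mathbb E\|D_j\|^2.$$

For comparison, the true Jacobian has second moment at most $1$.

Our lower bounds do not depend on unequal aggregation weights. If $\mu\in\mathcal P_F$ has mass at most $1/2$, replace each atom $P\delta_z$ by $n=\lceil2FP\rceil$ copies of $2FPz/n$ and pad with zeros. This gives a plain mean over $2F$ neighbors with the same $\Psi$ and $G$.

## 4 THE Phantom-FedGNN ALGORITHM

A *phantom on* $J\subseteq[h]$ is any $\hat\mu\in\mathcal P_F$ with $\Psi_{\hat\mu}(w_j)=r_j$ for all $j\in J$. One exists because $\mu$ qualifies, and by Carathéodory's theorem $h+1$ atoms always suffice. We fix any measurable choice. The *phantom decoder* fits $\hat\mu$ on $[h]$ and returns $D_j=G_{\hat\mu}(w_j)$.

For training, we predict each neuron from the other half of the message and use the prediction error to remove the bias. Below, $\ell$ is the loss at the node's label.

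**Algorithm 1:** Phantom-FedGNN.

> **Input:** centers $\bar W_0$, radius $R$, noise scale $\tau$, learning rate $\alpha$.
>
> **for** $t=0$ **to** $T-1$ **do**
> 1. The server broadcasts $\bar W_t$ and a seed for fresh $\xi$. All clients set $w_j=\bar w_j+\tau\xi_j$.
> 2. Each client runs Algorithm 2. The server averages the results into $\hat g$.
> 3. The server replaces each $\bar w_j$ by the projection of $\bar w_j-\alpha(\hat g_j+2\bar w_j/R)$ onto the ball of radius $R$.

**Algorithm 2:** Client update from forward messages.

> 1. Sample a training node and its neighbors. Run the cross-client forward pass of Swift-FedGNN to obtain $r$ and $f$.
> 2. Split the neurons into two halves, dividing each pair $\{2i-1,2i\}$ by an independent fair coin.
> 3. Fit a phantom on each half. Let $\hat\mu_j$ be the one fitted on the half *not* containing $j$.
> 4. Set $\Delta_j=r_j-\Psi_{\hat\mu_j}(w_j)$ and $f_j=f-a_j\Delta_j/h$. Send the server
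>
> $$\hat g_j=a_j\ell'(f_j)\big(G_{\mu^{loc}}(w_j)+G_{\hat\mu_j}(w_j)\big)+\frac h\tau\big(\ell(f)-\ell(f_j)\big)\xi_j.\tag{3}$$

## 5 THEORETICAL PERFORMANCE ANALYSIS

Throughout, $c$ and $C$ denote positive absolute constants. All proofs are in the appendices.

**Assumption 5.1.** The width $h\ge4$ is even, and $C_0\log^3h\le d\le h$ for a sufficiently large absolute constant $C_0$.

**Assumption 5.2.** The loss is nonnegative and twice continuously differentiable, with $|\ell'|,|\ell''|\le1$. The output weights are fixed and satisfy $|a_j|\le1$.

The first lemma says that a phantom predicts the embeddings of neurons it has not seen.

**Lemma 5.3.** *Under Assumption 5.1, let $n\in\{h/2,h\}$, and let $x_1,\dots,x_n$ be independent. Suppose the law of each $x_i$ is a mixture of Gaussians $N(\bar w,\tau^2I_d)$ with $\|\bar w\|\le R$. Let $\pi$ be the average of these laws and $B=R+5\tau\sqrt d$. With probability $1-\mathcal O(h^{-6})$, every $\nu\in\mathcal P_\infty-\mathcal P_\infty$ with $\Psi_\nu(x_i)=0$ for all $i$ satisfies*

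$$\int\Psi_\nu^2\,d\pi\le\frac{CB^2\log^3h}{h}.$$

We now state the decoding results, beginning with the regime of neighbor sampling.

**Theorem 5.4.** *Let $2\le d\le h$ and $F\ge2$. For Lebesgue-almost every $W$, any $\mu,\mu'\in\mathcal P_F$ with the same message satisfy $G_\mu(w_j)=G_{\mu'}(w_j)$ for all but at most $2Fd-1$ indices $j$. Moreover,*

$$\frac{d-1}{144h}\le\mathcal E_F(W)\le\frac{8Fd}h.$$

This upper bound is vacuous when $Fd\ge h$. The Jacobian can still be decoded in that regime, with a different exponent.

**Theorem 5.5.** *Under Assumption 5.1, let $W$ have independent standard Gaussian entries. With probability $1-\mathcal O(1/h)$, for every $h+3\le F\le\infty$,*

$$\frac c{\log^6h}\Big(\frac dh\Big)^{1/3}\le\mathcal E_F(W)\le C\log h\,\Big(\frac dh\Big)^{1/3}.$$

*The phantom decoder satisfies the upper bound for every $F$.*

**Theorem 5.6.** *Under Assumption 5.1, let $\bar W$ have independent standard Gaussian entries, and let $1/h\le\tau\le c/\log h$. With probability $1-\mathcal O(1/h)$,*

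$$\frac{c\,d^2}{\tau^2h\log^{16}h}\le\mathcal V(\bar W,\tau)\le2+\frac{Cd^2\log^3h}{\tau^2h}.$$

For the convergence result, write $\|W\|_h^2=\frac1h\sum_j\|w_j\|^2$ and take gradients in the corresponding inner product. The objective is

$$\mathcal L(\bar W)=\mathbb E\,\ell\big(f(\bar W+\tau\xi)\big)+\|\bar W\|_h^2/R.$$

The expectation is over the client, the training node, its sampled neighbors, and $\xi$. The noise changes this objective by at most $2\tau$.

**Theorem 5.7.** *Under Assumptions 5.1–5.2, let $0<\tau\le1\le R$, and let the initial centers have norm at most $R$. Set*

$$V=\frac{d\,(d+R^2/\tau^2)\log^3h}{h},\qquad\alpha=\sqrt{\frac{\tau}{(1+V)T}}.$$

*For every graph, partition, and fan-out, Phantom-FedGNN satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal L(\bar W_t)\|_h^2\le\big(\mathcal L(\bar W_0)+C\big)\sqrt{\frac{1+V}{\tau T}}.$$

We add three remarks.

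1. The same analysis gives cross-client backpropagation this bound with $V=0$. For $R=\mathcal O(\sqrt d)$, the two bounds agree up to a constant once $h\ge d^2\tau^{-2}\log^3h$. By Theorem 5.6, unbiased Jacobian estimates of this quality cannot be had at a substantially smaller width.
2. Theorem 5.7 uses cross-client training in every iteration, and its objective averages over neighbor sampling. It removes the error caused by cutting gradients. It does not address the errors from sampling and from purely local iterations that appear in the analysis of Swift-FedGNN.
3. The lower bounds concern one message and a worst-case neighborhood. That neighborhood may depend on $W$ in Theorems 5.4 and 5.5. In Theorem 5.6 it depends on $\bar W$ but not on the noise.

**Communication Complexity:** Apart from the seed, the traffic is that of the cross-client iterations of Swift-FedGNN. The price is paid in width and local computation. The width $256$ used in the Swift-FedGNN experiments lies far below our thresholds, so our guarantees do not justify dropping backward messages there.

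## 6 CONCLUSION

The aggregated message of a wide ReLU layer approximately determines its own Jacobian. We found the optimal decoding error for fixed and for large fan-out, and the optimal width for unbiased decoding, the latter two up to logarithmic factors. Intermediate fan-outs, deeper networks, and efficient phantom fitting remain open.

## A USEFUL LEMMAS

Assumption 5.1 forces $h$ to exceed any given absolute constant. We use this without comment.

### A.1 PROOF OF LEMMA 5.3

On the ball of radius $B$, we have $|\Psi_\nu|\le2B$. Suppose these functions shatter $D$ points $y_i$ of that ball with margin $\lambda$. With Rademacher signs $\varepsilon_i$, the contraction inequality gives

$$D\lambda\le\mathbb E\sup_\nu\sum_i\varepsilon_i\Psi_\nu(y_i)\le4\,\mathbb E\Big\|\sum_i\varepsilon_iy_i\Big\|\le4B\sqrt D.$$

Thus $D\le16B^2/\lambda^2$.

We use the following result of Alon et al. (1997). A class of $[0,1]$-valued functions on $n$ points, with fat-shattering dimension $D$ at margin $\epsilon/4$, has a sup-norm $\epsilon$-cover of log-size $\mathcal O((1+D)\log^2(2n/\epsilon))$. Hence, for $B/\sqrt h\le\lambda\le2B$, our class has a $\lambda/2$-cover on any $2n$ points of the ball, of size $N$ with $\log N\le C(B/\lambda)^2\log^2h$.

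Let $E_\lambda$ be the event that some $\Psi_\nu$ vanishes on the sample while $\pi(|\Psi_\nu|>\lambda)\ge\eta$, where $\eta n\ge8$. Draw an independent copy $(x_i')$ of the sample. On $E_\lambda$, Chebyshev's inequality shows that with probability at least $1/2$, the same function exceeds $\lambda$ in absolute value at $\eta n/2$ or more of the $x_i'$.

All $2n$ points have norm at most $B$ except with probability $2h^{-7}$. Condition on such points and swap each pair $(x_i,x_i')$ by a fair coin, which preserves the joint law. Some cover element must have absolute value at most $\lambda/2$ at every $x_i$, and more than $\lambda/2$ at $\eta n/2$ or more of the $x_i'$. For a given element, this has probability at most $2^{-\eta n/2}$. Therefore

$$\Pr(E_\lambda)\le4h^{-7}+2N2^{-\eta n/2}.$$

This is $\mathcal O(h^{-7})$ for $\eta=CB^2\log^2h/(\lambda^2h)$. Take a union bound over the $\mathcal O(\log h)$ levels $\lambda=2^iB/\sqrt h\le2B$. Outside these events,

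$$\int\Psi_\nu^2\,d\pi\le\frac{B^2}h+\sum_\lambda4\lambda^2\pi(|\Psi_\nu|>\lambda)+4\int_{\|x\|>B}\|x\|^2d\pi\le\frac{CB^2\log^3h}h.\qquad\square$$

### A.2 FROM VALUES TO GRADIENTS

**Lemma A.1.** *For $\nu\in\mathcal P_\infty-\mathcal P_\infty$, the standard Gaussian $L^2$ norms satisfy $\|G_\nu\|_2\le C\|\Psi_\nu\|_2^{1/3}$.*

*Proof.* Let $U_t$ be the Ornstein–Uhlenbeck semigroup, with $0<t\le1$. Let $\psi_n$ be the degree-$n$ Hermite component of $\Psi_\nu$. Since $G_\nu=\nabla\Psi_\nu$ almost everywhere,

$$\|U_tG_\nu\|_2^2=\sum_{n\ge1}ne^{-2t(n-1)}\|\psi_n\|_2^2\le\frac2t\|\Psi_\nu\|_2^2.$$

A halfspace $H$ through the origin separates two $e^{-t}$-correlated Gaussian vectors with probability $\arccos(e^{-t})/\pi\le\sqrt t$. By Jensen's inequality, $\|\mathbf 1_H-U_t\mathbf 1_H\|_2\le t^{1/4}$. Integrating against $|\nu|$ gives $\|G_\nu-U_tG_\nu\|_2\le2t^{1/4}$.

If $0<\|\Psi_\nu\|_2\le1$, take $t=\|\Psi_\nu\|_2^{4/3}$. If the norm is zero, let $t\to0$. Otherwise use $\|G_\nu\|_2\le2$. $\square$

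**Lemma A.2.** *Under Assumption 5.1, suppose all $\|\bar w_j\|\le R$. With $V$ as in Theorem 5.7, the residuals of Algorithm 2 satisfy*

$$\frac1{\tau^2h}\sum_j\mathbb E\big[\|\xi_j\|^2\Delta_j^2\big]\le CV.$$

*Proof.* The neurons in one half $J$ are $h/2$ independent points, one from each pair. Their average law is $\pi=\frac1h\sum_jN(\bar w_j,\tau^2I_d)$. Let $\nu$ be $\mu$ minus the phantom fitted on $J$. Conditionally on $J$ and its neurons,

$$\frac1h\sum_{j\notin J}\mathbb E\Delta_j^2\le\int\Psi_\nu^2\,d\pi.$$

Apply Lemma 5.3 together with the bound $\|\xi_j\|^2\le25d$. For each $j$, one of these fails with probability $\mathcal O(h^{-6})$. Since $|\Delta_j|\le2\|w_j\|$, Cauchy–Schwarz bounds the contribution of that event to $\mathbb E[\|\xi_j\|^2\Delta_j^2]$ by $CdB^2h^{-3}$. Add the two halves. $\square$

### A.3 NEIGHBORHOODS THAT CONTROL EVERY NEURON SEPARATELY

Let the centers be standard Gaussian, and put $k=2\lceil50\log h\rceil$ and $m=\lfloor(d-2)/2\rfloor$. Write $w=(w^1,w^2,p,q)$ with $p,q\in\mathbb R^m$, ignoring any spare coordinate. Hats denote unit vectors, and $\hat p_i,\hat q_i$ are those of the center $\bar w_i$.

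Call $w$ *$j$-typical* if $\|w\|\le h$ and, for all $i\ne j$,

$$\tfrac12\le\frac{\|p\|}{\sqrt m}\le2,\qquad\langle\hat p,\hat p_j\rangle\ge1-k^{-2},\qquad|\langle\hat p,\hat p_i\rangle|\le\frac1{4k},\tag{4}$$

$$\tfrac12\le\frac{\langle q,\hat q_j\rangle}{\sqrt m}\le2,\qquad|\langle q,\hat q_i\rangle|\le k.\tag{5}$$

With probability $1-\mathcal O(h^{-100})$, a standard Gaussian vector in $\mathbb R^m$ has norm in $[0.9\sqrt m,1.1\sqrt m]$ and has inner products $\mathcal O(\sqrt{\log h})$ with $h$ given unit vectors. By Assumption 5.1, the centers therefore have the following properties with probability $1-\mathcal O(1/h)$:

- Each $\bar w_j$ is $j$-typical and has norm at most $2\sqrt d$.
- For $\tau\le1/(4k)$, the point $\bar w_j+\tau\xi_j$ is $j$-typical with probability $1-\mathcal O(h^{-100})$.

Fix such centers. Let $g\sim N(0,I_m)$ and $\chi_i=\sin(k\langle g,\hat p_i\rangle)$. We need three facts.

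**(a) Decorrelation.** Let $w$ be $j$-typical and $n\le k$. If some $i\ne j$ occurs an odd number of times in $(i_1,\dots,i_n)$, then

$$\big|\mathbb E[\chi_{i_1}\cdots\chi_{i_n}\mid\langle g,p\rangle]\big|\le e^{-k^2/8}.$$

Indeed, the product is an average of unimodular multiples of $e^{\mathrm ik\langle g,\zeta\rangle}$, where $\zeta=\sum_l\pm\hat p_{i_l}$. Each has conditional expectation of modulus $e^{-k^2\|\zeta^\perp\|^2/2}$, where $\zeta^\perp$ is the part of $\zeta$ orthogonal to $p$. By (4), applied to $w$ and to the centers,

$$\|\zeta^\perp\|\ge|\langle\zeta,\hat p_i\rangle|-|\langle\zeta,\hat p\rangle\langle\hat p,\hat p_i\rangle|\ge\tfrac34-\tfrac14.$$

For the unconditional expectation, the same bound holds when $i=j$ too.

**(b) Correlation.** Let $X,Y$ be centered and jointly Gaussian, with $X$ standard and correlation $\rho\ge1-2k^{-2}$. Then

$$\mathbb E[\sin(kX)\mathbf 1\{Y>0\}]=e^{-k^2(1-\rho^2)/2}S(k\rho)\ge c/k.$$

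Here $S(x)=\mathbb E[\sin(xX)\mathbf 1\{X>0\}]=(2\pi)^{-1/2}e^{-x^2/2}\int_0^xe^{t^2/2}dt$, which is at least $c/x$ for $x\ge1$.

**(c) Realization.** Let $z$ be a random vector and $\omega\ge0$ a random weight. By homogeneity, $\mathbb E[\omega\,\sigma(\langle\cdot,z\rangle)]$ equals $\Psi$ of a nonnegative measure of mass $\mathbb E[\omega\|z\|]$ on the unit sphere. Rounding to a fine net makes this measure finitely supported and preserves zero coordinates. It changes both $\Psi$ on $\{\|w\|\le h\}$ and $\mathbb EG(w_j)=\mathbb E[\xi_j\Psi(w_j)]/\tau$ by arbitrarily little.

**Lemma A.3.** *Let $\gamma\in[1/h,1]^h$ satisfy $\|\gamma\|^2\le m$. There are measures $\mu_s\in\mathcal P_\infty$, indexed by $s\in\{\pm1\}^h$, of mass at most $1/2$ and supported on $\{z^1=z^2=0\}$, such that for every $j$ and every $j$-typical $w$,*

$$|\Psi_{\mu_s}(w)-x(w)-s_j\epsilon(w)|\le h^{-90},\qquad\epsilon(w)\ge c\gamma_jk^{-4}.$$

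*The numbers $x(w)$ and $\epsilon(w)$ do not depend on $s$.*

*Proof.* With $g'$ an independent copy of $g$, set

$$z_s=\Big(0,\ 0,\ \frac{g+g'/k}{\sqrt m},\ \frac1{3k^3\sqrt m}\sum_is_i\gamma_i\chi_i\hat q_i\Big).$$

By (a), $\mathbb E\|z_s\|^2\le4$. Define $\mu_s$ by (c) with $\omega=1/4$.

Fix a $j$-typical $w$ and write

$$A=\frac{\langle g,p\rangle}{\sqrt m},\qquad b_i=\frac{\gamma_i\langle q,\hat q_i\rangle}{3k^3\sqrt m},\qquad X=\sum_is_ib_i\chi_i.$$

By (5), $\|b\|\le k^{-2}$ and $b_j\ge\gamma_j/(6k^3)$.

Averaging over $g'$ gives $\mathbb E\sigma(\langle w,z_s\rangle)=\mathbb E\phi(A+X)$. Here $\phi$ is $\sigma$ smoothed by a Gaussian of standard deviation $\|p\|/(k\sqrt m)\ge1/(2k)$. Gaussian integration by parts and Cauchy–Schwarz give

$$|\phi^{(n)}|\le\sqrt{(n-1)!}\,(2k)^{n-1}\qquad(n\ge1).$$

Call an index tuple *even* if every index occurs an even number of times. Counting pairings shows that, for even $n$,

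$$\sum_{\text{even }(i_1,\dots,i_n)}|b_{i_1}\cdots b_{i_n}|\le(n-1)!!\,\|b\|^n\le\sqrt{n!}\,k^{-2n}.\tag{6}$$

Expand $\phi(A+X)$ in $X$ through degree $k-1$. By (a) and (6), the expected remainder is at most $(2/k)^k+h^{k/2}e^{-k^2/8}$. Now expand each power of $X$ and sort the tuples into three groups.

1. Tuples in which some $i\ne j$ has odd multiplicity contribute at most $kh^{k/2}e^{-k^2/8}$ in total, by (a).
2. Even tuples, including the empty one, contribute an amount independent of $s$. Call it $4x(w)$.
3. Tuples in which only $j$ has odd multiplicity contribute $s_j$ times an amount independent of $s$. Call that amount $4\epsilon(w)$.

The remainder and the first group together are below $h^{-91}$.

In the third group, the degree-one term is $b_j\mathbb E[\chi_j\mathbf 1\{\langle g+g'/k,p\rangle>0\}]$. By (4) and (b), it is at least $cb_j/k$. For odd $n\ge3$, deleting one occurrence of $j$ leaves an even tuple. So (6) bounds the degree-$n$ terms in absolute value by

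$$\frac{\sqrt{(n-1)!}\,(2k)^{n-1}}{n!}\cdot nb_j\sqrt{(n-1)!}\,k^{-2(n-1)}=b_j(2/k)^{n-1}.$$

Hence $4\epsilon(w)\ge b_j(c/k-8/k^2)$, which proves the claim. $\square$

## B PROOFS OF THE THEOREMS

If two measures have the same message, every decoder errs on one of them by at least a quarter of the mean squared distance between their Jacobians. We use this for both lower bounds on $\mathcal E_F$.

### B.1 PROOF OF THEOREM 5.4

*Upper bound.* Multiply each atom of $\mu$ and $\mu'$ by its mass, and collect the results in a vector $\mathbf z\in\mathbb R^n$, where $n=2Fd$. Then $G_\mu(w_j)-G_{\mu'}(w_j)=A_j\mathbf z$. The linear map $A_j$ depends only on which atoms activate neuron $j$, so it has finitely many possible values. Since $\Psi(w)=\langle w,G(w)\rangle$, equal messages imply $w_j\perp A_j\mathbf z$.

Fix a set $J$ of $n$ neurons and a choice of the maps $A_j$. The set

$$\{(\mathbf z,(w_j)_{j\in J}):\ \|\mathbf z\|=1,\ A_j\mathbf z\ne0\text{ and }w_j\perp A_j\mathbf z\text{ for all }j\in J\}$$

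is empty or a smooth manifold of dimension $(n-1)+n(d-1)=nd-1$. Its projection to $\mathbb R^{nd}$ is null. Outside finitely many such null sets, fewer than $n$ Jacobian rows can differ. Each differs by at most $2$ in norm, which gives the bound $8Fd/h$.

*Lower bound.* For almost every $W$, some unit vector $z$ is orthogonal to $w_1,\dots,w_{d-1}$ and to no other neuron. Choose a unit vector $e$ orthogonal to no neuron. For small $\eta>0$, let

$$\mu_\pm=\tfrac23\delta_{(z\pm\eta e)/2}+\tfrac13\delta_{(z\mp2\eta e)/2}.$$

For $j\ge d$, all atoms have the same activation, and the two measures have the same mean. For $j<d$, both messages equal $\eta|\langle e,w_j\rangle|/3$, while the Jacobian rows differ by $\pm z/6$. Thus $\mathcal E_F(W)\ge(d-1)/(144h)$. $\square$

### B.2 PROOF OF THEOREM 5.5

*Upper bound.* Let $\nu=\mu-\hat\mu$. Lemma 5.3 with $R=0$ and $\tau=1$, followed by Lemma A.1, gives $\|G_\nu\|_2^2\le C\log h\,(d/h)^{1/3}$. To pass to the actual neurons, note that

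$$\|G_\nu(w)\|^2=\iint\langle z,z'\rangle\,\mathbf 1\{\langle w,z\rangle>0,\ \langle w,z'\rangle>0\}\,d\nu(z)\,d\nu(z').$$

Intersections of two halfspaces have VC dimension $\mathcal O(d)$. With probability $1-1/h$, their empirical and Gaussian measures therefore differ by at most $C\sqrt{d\log h/h}$, uniformly. Since $|\nu|$ has mass at most $2$, this deviation is absorbed in the stated bound.

*Lower bound.* We hide a thin wedge behind the neighborhoods of Lemma A.3, taking $\bar W=W$. Let $\eta=(m/h)^{1/3}k^{-6}$ and

$$\nu_1=\tfrac14\delta_{(e_1+\eta e_2)/2}+\tfrac14\delta_{(e_1-\eta e_2)/2},\qquad\nu_0=\tfrac12\delta_{e_1/2}.$$

Then $\Psi_{\nu_1}(w)-\Psi_{\nu_0}(w)=\frac18\sigma(\eta|w^2|-|w^1|)$.

Let $J=\{j:|w_j^1|<\eta|w_j^2|\}$. For $j\in J$, the first coordinates of $G_{\nu_1}(w_j)$ and $G_{\nu_0}(w_j)$ differ by $1/8$. Each neuron lies in $J$ with probability $\frac2\pi\arctan\eta$. So with probability $1-\mathcal O(1/h)$, we have $\eta h/4\le|J|\le\eta h$ and all $|w_j^2|\le k$. The two messages then differ by at most $\eta k$ on $J$ and agree elsewhere.

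Apply Lemma A.3 with $\gamma_j=(m/h)^{1/3}$ on $J$ and $\gamma_j=1/h$ elsewhere. This is allowed because $\|\gamma\|^2\le mk^{-6}+1/h\le m$. Write $x_j=x(w_j)$ and $\epsilon_j=\epsilon(w_j)$. On $J$ we have $\epsilon_j\ge c\eta k^2\ge2\eta k$.

For any $\lambda\in\mathbb R^h$, the choice $s=\operatorname{sign}\lambda$ gives

$$\langle\lambda,r(\mu_s)-x\rangle\ge\tfrac12\sum_j|\lambda_j|\epsilon_j.$$

By separation, the convex hull of the messages $r(\mu_s)$ contains the box $x+\prod_j[-\epsilon_j/2,\epsilon_j/2]$. Hence there are mixtures $\beta_0,\beta_1$ of the $\mu_s$ with

$$r(\nu_0+\beta_0)=r(\nu_1+\beta_1).$$

By Carathéodory's theorem, each $\beta_i$ can be reduced to $h+1$ of its atoms without changing its mass or message. Both sums then lie in $\mathcal P_{h+3}$. The $\beta_i$ contribute nothing to the first coordinate of $G$, so $\mathcal E_F(W)\ge|J|/(256h)\ge c\eta$. $\square$

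### B.3 PROOF OF THEOREM 5.6

*Upper bound.* Use $D_j=G_{\hat\mu_j}(w_j)+\xi_j\Delta_j/\tau$. The phantom $\hat\mu_j$ is independent of $\xi_j$. Gaussian integration by parts therefore gives

$$\mathbb E[\xi_j\Delta_j]/\tau=\mathbb E[G_\mu(w_j)-G_{\hat\mu_j}(w_j)].$$

So $D$ is unbiased. Lemma A.2 with $R=2\sqrt d$ bounds its second moment.

*Lower bound.* The argument is of Cramér–Rao type, with a random neighborhood playing the role of noise. Let $D$ be unbiased. We may assume its worst-case second moment is at most $h^4$, since the claim holds otherwise.

**Step 1) Noise.** Apply Lemma A.3 with all $\gamma_j=\sqrt{m/h}$. Then $\epsilon(w)\ge\epsilon_0:=c\sqrt{m/h}\,k^{-4}\ge1/h$ at typical points. For $\theta\in[-1,1]^h$, define

$$\mu_\theta=\sum_s\prod_i\frac{1+s_i\theta_i}2\,\mu_s.$$

Draw $\theta$, independently of $\xi$, with density proportional to $e^{-k^2\|\theta\|^2}$ on the cube. Then $\Pr(\|\theta\|_\infty>1/2)\le2he^{-k^2/4}$.

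Suppose every $w_i$ is $i$-typical. Then $r_i(\mu_\theta)=x(w_i)+\epsilon(w_i)H_i(\theta)$, where $H_i(\theta)-\theta_i$ is multilinear and bounded by $h^{-89}$ on the cube. By multilinearity, its first partial derivatives obey the same bound. Consequently:

- $H$ is injective, and its inverse is $2$-Lipschitz in $\ell_1$.
- Its Jacobian determinant is $1+\mathcal O(h^{-80})$.
- Its image contains $[-0.9,0.9]^h$, by the contraction mapping theorem.

**Step 2) Signals.** For each $j$, let $e$ range over an orthonormal basis of $\hat q_j^\perp\subset\mathbb R^m$, viewed inside the $q$-block. There are $N=h(m-1)$ pairs $(j,e)$. Use (c) to obtain measures $\lambda^\pm_{j,e}$ of mass at most $1/2$ that realize

$$w\mapsto\tfrac18\,\mathbb E\big[(1\pm\chi_j)\,\sigma(\langle g,p\rangle/\sqrt m+\langle e,q\rangle)\big].$$

Under the null hypothesis, the neighborhood is $\mu_\theta+\frac1N\sum_{j,e}\lambda^-_{j,e}$. Under the alternative $(j,e)$, the single term $\lambda^-_{j,e}$ is replaced by $\lambda^+_{j,e}$. Up to the rounding in (c), this adds to $\Psi$ the function

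$$\psi(w)=\frac1{4N}\mathbb E\big[\chi_j\,\sigma(\langle g,p\rangle/\sqrt m+\langle e,q\rangle)\big].$$

Fix $(j,e)$ and let $Y=\langle e,D_j\rangle$. At $w_j$ we have $\langle e,q\rangle=\tau Z$, where $Z$ is standard Gaussian and independent of $p$. Unbiasedness gives

$$\mathbb E_1Y-\mathbb E_0Y=\frac1{4N}\mathbb E\big[\chi_j\mathbf 1\{\langle g,p\rangle/\sqrt m+\tau Z>0\}\big]\ge\frac c{kN}.\tag{7}$$

For the inequality, condition on a $p$ satisfying (4) and apply (b), using $\tau\le1/(4k)$. The other values of $p$ have probability $\mathcal O(h^{-100})$.

**Step 3) The signal barely changes the message.** Call $\xi$ *good* if every $w_i$ is $i$-typical and $|Z|\le k$. Fix a good $\xi$.

For $i\ne j$, (a) gives $|\psi(w_i)|\le h^{-90}$. For $w_j$, put $A=\langle g,p\rangle/\sqrt m$. Since $\chi_j$ is odd in $g$,

$$|\mathbb E\chi_j\sigma(A)|=\tfrac12|\mathbb E\chi_jA|\le ke^{-k^2/2}.$$

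As $\sigma$ is $1$-Lipschitz, $|\psi(w_j)|\le\tau k/N$. The vector $\kappa=(\psi(w_i)/\epsilon(w_i))_{i\le h}$ thus satisfies

$$\|\kappa\|_1\le\Gamma:=\frac{2\tau k}{N\epsilon_0},\qquad h^{-3}\le\Gamma\le h^{-1/3}.$$

Given $\xi$, the message is a fixed invertible affine function of a vector $o$. This vector equals $H(\theta)$ under the null and $H(\theta)+\kappa$ under the alternative. The log-density of $\theta$ is $2k^2$-Lipschitz in $\ell_1$. By Step 1, the likelihood ratio is $1+\mathcal O(k^2\Gamma)$ whenever $\|o\|_\infty\le3/4$.

**Step 4) Conclusion.** Under either hypothesis, $\xi$ is good and $\|o\|_\infty\le3/4$ with probability $1-\mathcal O(h^{-98})$. Under either hypothesis we also have $\mathbb EY^2\le h^5$. Applying Cauchy–Schwarz on that event and on its complement gives

$$|\mathbb E_1Y-\mathbb E_0Y|\le Ck^2\Gamma\sqrt{\mathbb E_0Y^2}+Ch^{-46}.$$

Comparing with (7),

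$$\mathbb E_0Y^2\ge\frac c{(k^3N\Gamma)^2}\ge\frac{c\,m}{\tau^2hk^{16}}.$$

The null hypothesis is the same for all $(j,e)$. Sum over the $m-1$ directions $e$ and average over $j$. Some value of $\theta$ attains at least this average, which proves the bound. $\square$

### B.4 PROOF OF THEOREM 5.7

*Unbiasedness.* Condition on everything except $\xi_j$. Let $\varphi(w_j)=h\,\ell(f)$ and $\hat\varphi(w_j)=h\,\ell(f_j)$. Both are Lipschitz, and (3) equals

$$\nabla\hat\varphi(w_j)+\xi_j\big(\varphi(w_j)-\hat\varphi(w_j)\big)/\tau.$$

By Gaussian integration by parts, its mean is $\mathbb E\nabla\varphi(w_j)$. So $\hat g+2\bar W/R$ is unbiased for $\nabla\mathcal L$.

*Second moment.* Each client's estimate has $\|\hat g_j\|\le2+\|\xi_j\||\Delta_j|/\tau$. By Lemma A.2 and convexity, $\mathbb E\|\hat g+2\bar W/R\|_h^2\le C(1+V)$.

*Smoothness.* First replace $\sigma$ by a smooth mollification $\sigma_\epsilon$. Then $\sigma_\epsilon''\ge0$, and for $z\ne0$,

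$$\mathbb E\,\sigma_\epsilon''(\langle w_j,z\rangle)\le\frac1{\tau\|z\|\sqrt{2\pi}}.$$

The second derivative of the expected loss in a direction $U$ has two terms. The term containing $\ell''$ is at most $4\|U\|_h^2$ in absolute value. The term containing $\ell'$ is at most $\|U\|_h^2/\tau$. These bounds are uniform in $\epsilon$, so the limit $\mathcal L$ is $(C/\tau)$-smooth.

*Projection.* The expected loss is $(2/h)$-Lipschitz in each $\bar w_j$. Outside the ball of radius $R$, the regularizer has radial derivative at least $2/h$. Hence the projection in Algorithm 1 never increases $\mathcal L$.

Combining these four facts,

$$\mathbb E\mathcal L(\bar W_{t+1})\le\mathbb E\mathcal L(\bar W_t)-\alpha\,\mathbb E\|\nabla\mathcal L(\bar W_t)\|_h^2+\frac{C\alpha^2(1+V)}\tau.$$

Sum over $t$, use $\mathcal L\ge0$, divide by $\alpha T$, and substitute the value of $\alpha$. $\square$
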